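\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Eigenmode approximations of controlled nonlinear DDEs]{Eigenmode approximations for the optimal control of nonlinear delay differential equations: an anomalous limit and its removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

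\begin{document}

\begin{abstract}
Galerkin projection onto the eigenmodes of the linear part is a classical way to reduce a controlled delay differential equation (DDE). For one discrete delay with an invertible delay matrix, we show that it is in general inconsistent when the nonlinearity involves the delayed state. Under a Lipschitz, a gradient and a slope condition on the nonlinearity, and for mildly regular data, the approximations converge to the solution of a different, explicit DDE. The slope threshold cannot be raised, and the gradient condition cannot be dropped. The Hopf bifurcation of the Wright equation, which is supercritical, is subcritical in every sufficiently large truncation. For that equation with a quadratic cost and small histories, the reduced value functions converge to a wrong limit. With a quadratic delayed feedback, they can underestimate the optimal cost by an arbitrarily large factor. An explicit filter removes the anomaly. For locally Lipschitz nonlinearities, Lipschitz histories, compact control sets and uniformly bounded trajectories, it gives value functions and sampled feedback laws with error $O(N^{-1}\log N)$ at truncation level $N$.
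\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Delay differential equations (DDEs) describe feedbacks that act with a lag, as in population dynamics, cloud physics and engineering \cite{HVL,CL26}. The state of a DDE is a function, so the Hamilton--Jacobi--Bellman (HJB) equation of an associated control problem has infinitely many variables. To compute a feedback law, one first replaces the DDE by a small system of ordinary differential equations (ODEs).

Chekroun, Kr\"oner and Liu \cite{CKL18} carried out this program for the Wright equation
\begin{equation}\label{Wright}
\dot m(t)=-m(t-\tau)\,(1+m(t))+u(t),
\end{equation}
using the Galerkin--Koornwinder (GK) scheme of \cite{CGLW}. Their best planar model is a projection onto the two leading eigenvectors of a GK matrix, which approximate the critical eigenmodes of the DDE. It misses the optimal cost by about $1.5\%$, against $55\%$ for two Koornwinder polynomials. They point out that the neglected modes matter more as one moves away from the Hopf bifurcation. This raises a basic question: does one approach the solution of the control problem by keeping more eigenmodes?

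For \emph{linear} DDEs, eigenfunction expansions have been studied in depth \cite{BC,VL}. Their use in optimal control, and the attendant convergence difficulties, go back to Banks and Manitius \cite{BM}; see \cite{ZCPG} for the corresponding expansions of transfer functions. For \emph{nonlinear} DDEs, equations for the mode amplitudes are a common starting point for formal reductions \cite{Wischert,ASJ}. The convergence theorems of \cite{CGLW,CKL17} do not cover them. These theorems require, among other things, a nonlinearity that is locally Lipschitz on $L^2\times\R^d$, which excludes a discrete delay. We know of no earlier determination of the limit in that case.

In this article we find the limit, and the answer to the question above is negative. Consider
\begin{equation}\label{DDE}
\dot m(t)=Am(t)+Bm(t-\tau)+F\big(m(t),m(t-\tau)\big)+u(t),\qquad m(t)\in\R^d,
\end{equation}
with $\det B\ne0$ and $F(0,0)=0$. Suppose that $B^{-1}F$ is globally Lipschitz, and that in its second argument it is a gradient field whose slope is bounded above by a number less than $2$. For mildly regular data, the eigenmode approximations then converge to the solution of
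\begin{equation}\label{limit}
\boxed{\begin{aligned}
\dot{\bar m}(t)&=A\bar m(t)+B\bar m(t-\tau)+F\big(\bar m(t),\bar w(t)\big)+u(t),\\
\bar w(t)&=\bar m(t-\tau)+\tfrac12B^{-1}\big[F\big(\bar m(t),\bar w(t)\big)+u(t)\big];
\end{aligned}}
\end{equation}
see Theorem~\ref{T_limit}. The gradient condition is automatic for scalar equations. If it is dropped, or if the slope exceeds $2$, the approximations can be unbounded (Theorem~\ref{T_sharp}).

The extra term has a simple origin. The fundamental solution jumps from $0$ to $I$ at $t=0$, and its eigenmode series converges there to $I/2$. The truncated system thus feeds only half of a forcing directly into $\dot m$. The other half reaches $\dot m$ through the reconstructed delayed state, which is therefore wrong by an amount that does not vanish. This is harmless until that state is inserted into $F$. The value $I/2$ is a classical linear fact (compare the sum rules in \cite{ASJ}). The difficulty lies in the nonlinear problem, because the map from the forcing to the reconstructed delayed state is not bounded on $L^2$ uniformly in the truncation. We overcome this with a sign property of its transfer function.

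For \eqref{Wright}, Eq.~\eqref{limit} reads
\begin{equation}\label{Wlimit}
\dot{\bar m}(t)=\frac{2u(t)-(2+\bar m(t))\,\bar m(t-\tau)}{2-\bar m(t)},\qquad \bar m<2 .
\end{equation}
We prove that every sufficiently large eigenmode truncation of the Wright equation has a \emph{subcritical} Hopf bifurcation, although the true one is supercritical \cite{CMP}. Pseudospectral approximations, by contrast, reproduce the direction of a nondegenerate Hopf bifurcation \cite{dW}. For the cost used in \cite{CKL18} and small histories, the reduced value functions converge to the value function of \eqref{Wlimit}, which differs from that of \eqref{Wright}. These results concern eigenmodes and do not affect the GK scheme itself.

The method can be repaired without changing the modes or the dimension. It suffices to multiply each mode by an explicit weight when the delayed state is evaluated. For locally Lipschitz nonlinearities, Lipschitz histories, compact control sets and uniformly bounded trajectories, the reduced value functions then converge to the true one. The resulting sampled feedback is nearly optimal for the DDE itself (Theorem~\ref{T_filter}).

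The plan is as follows. Section~\ref{S_theory} introduces the eigenmode systems, analyzes their transfer functions, and identifies the limits of their solutions and value functions. Section~\ref{S_appl} treats the Wright equation and an equation with quadratic delayed feedback. The filtered scheme is the subject of Sect.~\ref{S_HJB}, and Sect.~\ref{S_concl} lists what remains open.

\section{Optimal control of DDEs: eigenmode approximations}\label{S_theory}

Throughout, $A$ and $B$ are real $d\times d$ matrices with $\det B\neq0$, and $\tau,T>0$ are fixed. The letters $C$ and $c$ denote positive constants independent of $N$. We write $m_t(\theta)=m(t+\theta)$ for $\theta\in[-\tau,0]$.

\subsection{Functional setting and eigenmode systems}\label{S_setting}

We use the standard semigroup formulation \cite[Sect.~2.4]{CZ}. Let $\cH=L^2(-\tau,0;\R^d)\times\R^d$, and identify $\phi\in H^1(-\tau,0;\R^d)$ with $(\phi,\phi(0))\in\cH$. Put
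\[
\cA\phi=\big(\phi',\,A\phi(0)+B\phi(-\tau)\big),\quad D(\cA)=H^1,\qquad \fC v=(0,v).
\]
The operator $\cA$ generates a $C_0$-semigroup, and \eqref{DDE} is the equation $\dot y=\cA y+\fC(F+u)$ for $y(t)=m_t$, in the mild sense. The spectrum of $\cA$ consists of eigenvalues of finite multiplicity, the zeros of $\det\Delta$, where $\Delta(\lambda)=\lambda I-A-Be^{-\lambda\tau}$. Moreover,
\begin{equation}\label{resolvent}
[(\lambda-\cA)^{-1}\fC v](\theta)=e^{\lambda\theta}\Delta(\lambda)^{-1}v .
\end{equation}
With $\gamma_0=1+2(|A|+|B|)$, we have $|\Delta(\lambda)^{-1}|\le2/|\lambda|$ for $\re\lambda\ge\gamma_0$.

Fix $\vartheta\in[0,2\pi)$ such that $B$ has no eigenvalue on the ray $ie^{i\vartheta}\R_+$. For $d=1$ take $\vartheta=0$. Set
\[
R=\frac{2\pi N+\vartheta}{\tau},\qquad \ell=\frac{\log R}{\tau},\qquad
\Sigma_N=\{\re\lambda<\gamma_0,\ |\im\lambda|<R\}.
\]
The choice of $\vartheta$ makes the cutoff pass between the eigenvalues. Since $e^{\lambda\tau}\Delta(\lambda)\to-B$ as $\re\lambda\to-\infty$ in $\Sigma_N$, this half-strip contains finitely many eigenvalues. Let $\Pi_N$ be their Riesz projector and $\cH_N=\Pi_N\cH$. The \emph{eigenmode system} for \eqref{DDE} with history $\phi\in H^1$ is the ODE in $\cH_N$
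\begin{equation}\label{modal}
\boxed{\begin{aligned}
&\dot y_N=\cA y_N+\Pi_N\fC\,[F(m_N,w_N)+u],\qquad y_N(0)=\Pi_N\phi,\\
&m_N(t)=y_N(t)(0),\qquad w_N(t)=y_N(t)(-\tau).
\end{aligned}}
\end{equation}

Given $\mu>0$ and a locally Lipschitz function $\mathcal G\ge0$, consider the cost
\begin{equation}\label{cost}
\int_t^T\Big[\mathcal G(m(s))+\frac\mu2|u(s)|^2\Big]\dd s,\qquad u\in L^2(t,T;\R^d).
\end{equation}
Its infima along the solutions of \eqref{DDE}, \eqref{limit} and \eqref{modal}, started at time $t$, are denoted by $v(t,\phi)$, $\bar v(t,\phi)$ and $v_N(t,\Pi_N\phi)$. A control for which the solution does not exist up to time $T$ has infinite cost.

It is convenient to write \eqref{modal} as a feedback loop. Define
\[
P(s)=\Delta(s)^{-1}B,\qquad G(s)=e^{-s\tau}P(s),
\]
and let $P_N(s)$ and $G_N(s)$ be the values of $(s-\cA)^{-1}\Pi_N\fC B$ at $\theta=0$ and $\theta=-\tau$. The same letters denote the causal convolution operators with these transfer functions. They act on functions that vanish for $t<-2\tau$. Thus $\tilde m=Pq$ solves
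\begin{equation}\label{linear}
\dot{\tilde m}=A\tilde m+B\tilde m(\cdot-\tau)+Bq
\end{equation}
with zero past, and $Gq=\tilde m(\cdot-\tau)$. Since $\Pi_N$ commutes with the semigroup, $P_Nq(t)$ and $G_Nq(t)$ are the values of $\Pi_N\tilde m_t$ at $0$ and $-\tau$.

Extend $\phi$ continuously to $(-\infty,0]$, by zero on $(-\infty,-2\tau]$ and affinely on $[-2\tau,-\tau]$. Put
\begin{equation}\label{def_p}
p=B^{-1}(\dot\phi-A\phi)-\phi(\cdot-\tau)\ \text{ for } t<0,\qquad p=\one_{(0,T)}B^{-1}u\ \text{ for } t>0 .
\end{equation}
Then $Pp=\phi$ for $t\le0$. With $\Phi=B^{-1}F$, system \eqref{modal} is therefore equivalent on $[0,T]$ to
\begin{equation}\label{loop}
m_N=P_Nq,\qquad w_N=G_Nq,\qquad q=p+\one_{t>0}\,\Phi(m_N,w_N).
\end{equation}

\subsection{Transfer functions of the eigenmode systems}

The truncation error is described by the function
\[
h(z)=\frac1{2\pi}\int_{-1}^1\frac{\mathrm d\xi}{z-i\xi}=\frac1\pi\arctan\frac1z .
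\]
It maps $\{\re z>0\}$ conformally onto the strip $\{0<\re h<1/2\}$, and $h(z)\to1/2$ as $z\to0$. Let $\kappa_N$ be the matrix defined by $\kappa_Nv=(\Pi_N\fC v)(0)$.

\begin{lem}\label{L_transfer}
For large $N$, uniformly in $s=\gamma+i\omega$ with $\gamma\ge\gamma_0+1$,
\begin{gather}
|P_N(s)-P(s)|\le\frac{C\ell}{R+|\omega|},\label{estP}\\
G_N(s)=G(s)+h\Big(\frac{s+\ell}R\Big)I+E_N(s),\qquad
|E_N(s)|\le\frac{C\ell}{R+|\omega|}+\frac C{\ell+\big||\omega|-R\big|}.\label{estG}
\end{gather}
Moreover $\kappa_N\to\frac12I$, and for each fixed $s$ outside the spectrum of $\cA$,
\begin{equation}\label{pointwise}
P_N(s)\to P(s),\qquad G_N(s)\to G(s)+\tfrac12I .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the horizontal sides.} Let $\Gamma_h$ consist of the two horizontal sides of $\Sigma_N$, with the boundary orientation. For $\lambda=x\pm iR\in\Gamma_h$ put $r=x+\ell$, $\zeta=\lambda e^{\lambda\tau}$ and $D=\zeta(I-A/\lambda)-B$. Then
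\[
G=D^{-1}B,\qquad G+I=\zeta D^{-1}(I-A/\lambda),\qquad |\zeta|=\frac{|\lambda|}{R}\,e^{\tau r}.
\]
Hence $|\zeta|\ge e^{\tau r}$, and $|\zeta|\le(2+|r|)e^{\tau r}$ for $r\le0$. We claim that $|D^{-1}|\le C/(1+|\zeta|)$. For $|r|\ge r_0$ with $r_0$ large, this follows from a Neumann series. For $|r|\le r_0$, the number $\zeta=\pm ie^{\pm i\vartheta}e^{\tau r}(1+O(\ell/R))$ is bounded and stays away from the spectrum of the real matrix $B$, which proves the claim. Consequently,
\begin{equation}\label{horizontal}
|G(\lambda)+\one_{r<0}I|\le Ce^{-\tau|r|/2},\qquad |P(\lambda)|\le CR^{-1}\min(1,e^{\tau r}),\qquad\lambda\in\Gamma_h .
\end{equation}
In particular $\int_{\Gamma_h}|P|\,|\mathrm d\lambda|\le C\ell/R$.

\emph{Step 2: a contour formula.} Let $Z$ be $P$ or $G$. By \eqref{resolvent}, $Z_N(s)$ is the sum of the residues of $Z(\lambda)/(s-\lambda)$ in $\Sigma_N$. As $Z$ is bounded at the left end of $\Sigma_N$, this sum is an integral over $\partial\Sigma_N$, the two horizontal sides being integrated together. Subtracting Cauchy's formula for $Z(s)$ on the line $\re\lambda=\gamma_0$ gives
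\begin{equation}\label{contour}
Z_N(s)-Z(s)=\frac1{2\pi i}\Big(\int_{\Gamma_h}-\int_{\Gamma_v}\Big)\frac{Z(\lambda)}{s-\lambda}\dd\lambda,
\end{equation}
where $\Gamma_v=\{\gamma_0+i\xi:|\xi|>R\}$ is oriented upward.

For $|\omega|\le2R$, the integral over $\Gamma_v$ is at most $C\int_{|\xi|>R}|\xi|^{-1}(1+|\omega-\xi|)^{-1}\dd\xi\le C\ell/R$. For $|\omega|>2R$, write it as the integral over the whole line minus the integral over $|\xi|\le R$. This gives the bound $C\ell/|\omega|$.

Put $\rho=||\omega|-R|$. On $\Gamma_h$ we have $|s-\lambda|\ge c(1+\rho)$, and $2R(1+\rho)\ge R+|\omega|$. This proves \eqref{estP}. For $Z=G$, the part $-\one_{r<0}I$ contributes $I$ times
\[
\frac1\pi\int_{-\infty}^{-\ell}\frac{R\dd x}{(s-x)^2+R^2}=h\Big(\frac{s+\ell}R\Big).
\]
It remains to integrate $Ce^{-\tau|r|/2}/|s-\lambda|$. Where $x\le-\ell/2$, we have $|s-\lambda|\ge c(\ell+\rho)$. The part $x>-\ell/2$ contributes at most $CR^{-1/4}/(1+\rho)$. Both contributions are thus at most $C/(\ell+\rho)$, and \eqref{estG} follows.

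\emph{Step 3: the limits.} Formula \eqref{contour} extends analytically to $|\im s|<R$. For fixed $s$, all its terms are $O(\ell/R)$ except $h((s+\ell)/R)$, which tends to $1/2$. This is \eqref{pointwise}. Finally, $\kappa_NB=(2\pi i)^{-1}\int_{\partial\Sigma_N}P\dd\lambda$. The horizontal sides contribute $O(\ell/R)$. On $\re\lambda\ge\gamma_0$ the function $P-B/\lambda$ is analytic and $O(|\lambda|^{-2})$, so its integral over the vertical side tends to zero. The term $B/\lambda$ gives $\pi^{-1}\arctan(R/\gamma_0)B\to B/2$.
\end{proof}

\begin{rem}
The defect in $\kappa_N$ can be read off the numbers reported in \cite[Sect.~3.3]{CKL18}. In their planar model, the coefficient of $u$ in the derivative of the reconstructed state is $d_1\alpha_1+d_2\alpha_2\approx0.5765$, instead of $1$. This agrees with $\kappa_1=2\re\,(1+\tau\lambda_1)^{-1}\approx0.5765$, where $\tau=1.58$ and $\lambda_1\approx0.0026+0.9958i$. Adding modes takes this coefficient to $1/2$.
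\end{rem}

The sign property mentioned in the introduction is inequality \eqref{sign} below.

\begin{lem}\label{L_symbol}
Fix $\gamma\ge\gamma_0+1$ and put $\varrho(\omega)=\min(1,|\omega|/R)+1/R$. For large $N$, all $s=\gamma+i\omega$ and all $\xi\in\mathbb C^d$,
\begin{gather}
|G_N-G-\tfrac12I|\le C\ell\varrho,\qquad |G_N|+|sP_N|\le C\ell,\qquad |sG_N|\le C\ell R\varrho,\label{upper}\\
\re\langle sG_N(s)\xi,\xi\rangle\ge(cR\varrho^2-C)|\xi|^2.\label{sign}
\end{gather}
\end{lem}

\begin{proof}
By symmetry we may take $\omega\ge0$. Write $z=(s+\ell)/R=\epsilon+i\nu$, where $1/R\le\epsilon\le1/4$. Direct integration gives
\begin{equation}\label{Imh}
-\im h(z)=\frac1{4\pi}\log\Big(1+\frac{4\nu}{\epsilon^2+(\nu-1)^2}\Big).
\end{equation}
So $|h(z)|\le C\ell$. Also $|h(z)-\frac12|\le C|z|$ for $\nu\le\frac12$, and $|h(z)|\le C/|z|$ for $\nu\ge2$. Treating $\nu\le\frac12$ and $\nu>\frac12$ separately in \eqref{estG}, we get
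\[
|E_N|\le C\ell\varrho,\qquad |sE_N|\le C\ell\varrho+CR\varrho^2/\ell .
\]
Together with \eqref{estP} and $|sP|+|sG|\le C$, these bounds prove \eqref{upper}. Next, $\re h>0$ and \eqref{Imh} give
\[
\re(sh(z))\ge-R\nu\im h(z)\ge cR\min(1,\nu^2).
\]
Since $C\ell\varrho\le1+C^2\ell^2\varrho^2$, we have $|sE_N|\le1+o(1)R\varrho^2$ uniformly in $\omega$. This proves \eqref{sign}.
\end{proof}

\subsection{The limit of the eigenmode systems and of their value functions}

\subsubsection{Preliminaries}

We consider the following assumptions on $\Phi=B^{-1}F$.
\begin{itemize}
\item[(i)] $\Phi(0,0)=0$ and $|\Phi(m,w)-\Phi(m',w')|\le L(|m-m'|+|w-w'|)$.
\item[(ii)] For each $m$, the map $w\mapsto\Phi(m,w)$ is a gradient field.
\item[(iii)] For some $\delta\in(0,2]$, \ $(\Phi(m,w)-\Phi(m,w'))\cdot(w-w')\le(2-\delta)|w-w'|^2$.
\end{itemize}
They hold, for example, for $\dot m=am+b\tanh m(t-\tau)+u$ and for $\dot m=am+b\sin m(t-\tau)+u$, for all $a$ and all $b\ne0$, with $A=a$ and $B=b$.

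Let $L^2_\gamma$ be the space of functions vanishing for $t<-2\tau$, with inner product $\langle g_1,g_2\rangle=\int e^{-2\gamma t}g_1\cdot g_2\dd t$ and norm $\|\cdot\|$. With $\hat g$ the Laplace transform, set
\[
[g]^2=\frac1{2\pi}\int_\R\varrho(\omega)^2\,|\hat g(\gamma+i\omega)|^2\dd\omega,\qquad\text{so that}\quad R^{-1}\|g\|\le[g]\le2\|g\| .
\]
We will use the elementary inequality
\begin{equation}\label{Agmon}
\sup_te^{-2\gamma t}|g(t)|^2\le2\|g\|\,\|\dot g\| .
\end{equation}
Table~\ref{tab} collects the notation.

\begin{table}[h]
\caption{Notation used in the proofs}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol&Meaning\\
\midrule
$R$, $\ell$&Cutoff frequency, of order $N$, and $\tau^{-1}\log R$\\
$p$&Input encoding the history and the control, see \eqref{def_p}\\
$q$&Total forcing in the loop \eqref{loop}\\
$\tilde m=Pq$&Response of the untruncated linear DDE to $q$\\
$f=(G_N-G-\frac12I)q$&Error in the relation $w_N\approx\tilde m(\cdot-\tau)+q/2$\\
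\bottomrule
\end{tabular}
\end{table}

The next lemma is the main estimate. Its proof pairs the forcing with $\dot w$, as in Popov's criterion \cite{Popov} and the theory of negative imaginary systems \cite{LP}. It ends with a continuation argument taken from \cite{MR}. We allow $\Phi$ to depend on time, as this is needed for the Wright equation.

\begin{lem}\label{L_stab}
Let $\Phi(t,\cdot,\cdot)$ satisfy {\rm(i)--(iii)} for each $t\ge0$, with fixed $L$ and $\delta$. Assume that
\[
|\Phi(t',m,w)-\Phi(t,m,w)|\le|w|\int_t^{t'}\beta\quad(t<t'),\qquad \|\beta\|_{L^2(0,\infty)}\le LR^{1/4}.
\]
There are $\gamma$, $N_0$ and $C$, depending only on $A,B,\tau,\vartheta,L,\delta$, with the following property. For $N\ge N_0$ and $p\in L^2_\gamma$, the solution of
\[
m=P_Nq,\qquad w=G_Nq,\qquad q=p+\one_{t>0}\,\Phi(t,m,w)
\]
satisfies $\|q\|\le C\ell^3\|p\|$. If $\beta=0$, then also $\|f\|^2\le C\ell^6\|p\|\,[p]$.
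\end{lem}

\begin{proof}
The loop is a globally Lipschitz ODE in $\cH_N$. It has a unique global solution, which depends causally on $p$. In Steps 1 and 2 we assume that $q\in L^2_\gamma$. Step 3 removes this assumption.

\emph{Step 1: $q$ is controlled by $p$ and $f$.} For $t>0$ we have
\[
w-\tfrac12\Phi(t,m,w)=Gq+f+\tfrac12p .
\]
Take the scalar product with $w$ and use $\Phi\cdot w\le(2-\delta)|w|^2+L|m||w|$. This bounds $|w|$, and hence $|q|$, by $C_1(|m|+|Gq|+|f|+|p|)$, with $C_1=C_1(L,\delta)\ge1$. The bound on $|q|$ is trivial for $t<0$. By \eqref{estP},
\[
\|m\|+\|Gq\|\le(4|B|/\gamma+C\ell/R)\|q\| .
\]
Fix $\gamma=\max(\gamma_0+1,16C_1|B|)$. For large $N$ we obtain
\begin{equation}\label{step1}
\|q\|\le C(\|p\|+\|f\|).
\end{equation}

\emph{Step 2: $f$ is small compared with $q$.} By Plancherel's theorem and Lemma~\ref{L_symbol},
\begin{equation}\label{energy}
cR[q]^2-C\|q\|^2\le\langle\dot w,q\rangle\le C\ell R\|q\|\,[p]+\int_0^\infty e^{-2\gamma t}\,\dot w\cdot\Phi(t,m,w)\dd t .
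\end{equation}
By (ii), $\Phi=\nabla_w\Psi$ with $\Psi(t,m,w)=\int_0^1\Phi(t,m,rw)\cdot w\dd r$. The function $\psi(t)=\Psi(t,m(t),w(t))$ is locally absolutely continuous, and almost everywhere
\[
|\psi|\le L(|m|+|w|)|w|,\qquad |\dot\psi-\dot w\cdot\Phi|\le L|w||\dot m|+\beta|w|^2 .
\]
From \eqref{upper} and \eqref{Agmon} we get
\[
\|m\|+\|\dot m\|+\|w\|\le C\ell\|q\|,\qquad \sup_te^{-\gamma t}|w(t)|\le C\ell R^{1/2}\|q\| .
\]
By causality, $m(0)=P_Np(0)$ and $w(0)=G_Np(0)$. The same two inequalities then give $|\psi(0)|\le C\ell^2R\|p\|\,[p]$. After an integration by parts, the last term of \eqref{energy} is therefore at most
\[
C\ell^2R\|p\|\,[p]+C\ell^2\big(1+R^{1/2}\|\beta\|_{L^2}\big)\|q\|^2 .
\]
Since $\|f\|\le C\ell[q]$ by \eqref{upper}, it follows that
\[
\|f\|^2\le C\ell^3\|q\|\,[p]+C\ell^4\|p\|\,[p]+C\eta\|q\|^2,\qquad \eta=\ell^4\big(R^{-1}+R^{-1/2}\|\beta\|_{L^2}\big).
\]
Here $\eta\le C\ell^4R^{-1/4}\to0$. Insert \eqref{step1}, and absorb the terms containing $\|f\|$ by Young's inequality. For large $N$,
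\[
\|f\|^2\le C\ell^6\|p\|\,[p]+C\eta\|p\|^2 .
\]
Both assertions follow from this, \eqref{step1} and $R^{-1}\|p\|\le[p]\le2\|p\|$.

\emph{Step 3: $q$ belongs to $L^2_\gamma$.} Fix $N\ge N_0$. For $a\in[0,1]$, the map $a\Phi$ satisfies the hypotheses with the same constants. Call $a$ good if the loop with nonlinearity $a\Phi$ has $q\in L^2_\gamma$ for every $p\in L^2_\gamma$. Clearly $0$ is good. Let $a$ be good, and let $(q,m,w)$ solve the loop for $a'\Phi$ with input $p$. For any $S>0$, it also solves, up to time $S$, the loop for $a\Phi$ with input $p+(a'-a)\one_{(0,S)}\Phi(t,m,w)$. Steps 1 and 2 and causality give
\[
\|\one_{t<S}\,q\|\le C\ell^3\|p\|+C\ell^4|a'-a|\,\|\one_{t<S}\,q\| .
\]
Letting $S\to\infty$ shows that $a'$ is good if $C\ell^4|a'-a|\le\frac12$. We reach $a=1$ in finitely many steps.
\end{proof}

\subsubsection{Error estimates}

\begin{thm}\label{T_limit}
Assume {\rm(i)--(iii)}. Let $0<\sigma<\frac12$, $\phi\in H^{1+\sigma}(-\tau,0)$ and $u\in H^\sigma(0,T)$. Then \eqref{limit} has a unique solution with history $\phi$, and for large $N$ the solution of \eqref{modal} satisfies
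\[
\|m_N-\bar m\|_{C([0,T])}+\|w_N-\bar w\|_{L^2(0,T)}\le CN^{-\sigma/2}(\log N)^3\big(\|\phi\|_{H^{1+\sigma}}+\|u\|_{H^\sigma}\big).
\]
\end{thm}

\begin{proof}
By (iii), the map $w\mapsto w-\frac12\Phi(m,w)$ is strongly monotone. It therefore has an inverse $W(m,\cdot)$, and $W$ is globally Lipschitz in both arguments. The second line of \eqref{limit} says that
\[
\bar w=W\big(\bar m,\ \bar m(\cdot-\tau)+\tfrac12p\big).
\]
So \eqref{limit} is a globally Lipschitz DDE and has a unique solution.

Let $M=\|\phi\|_{H^{1+\sigma}}+\|u\|_{H^\sigma}$. Extension by zero is bounded on $H^\sigma$ for $\sigma<\frac12$, so $\|e^{-\gamma t}p\|_{H^\sigma(\R)}\le CM$. Since $\varrho\le2R^{-\sigma}(1+|\omega|)^\sigma$, we get $[p]\le CR^{-\sigma}M$. Lemma~\ref{L_stab} yields
\[
\|q\|\le C\ell^3M,\qquad \|f\|\le C\ell^3R^{-\sigma/2}M .
\]
Let $\tilde m=Pq$. Fourier inversion, \eqref{estP} and the Cauchy--Schwarz inequality give
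\begin{equation}\label{mtilde}
\|m_N-\tilde m\|_{C([0,T])}\le C\ell R^{-1/2}\|q\| .
\end{equation}
The function $\tilde m$ has history $\phi$. By \eqref{linear} and the definition of $f$, on $(0,T)$,
\[
\dot{\tilde m}=A\tilde m+B\tilde m(\cdot-\tau)+F(m_N,w_N)+u,\qquad
w_N=W\big(m_N,\ \tilde m(\cdot-\tau)+\tfrac12p+f\big).
\]
Gronwall's lemma bounds $\|\tilde m-\bar m\|_{C([0,T])}$ by $C(\|m_N-\tilde m\|_{C([0,T])}+\|f\|)$. This proves the estimate for $m_N$. The estimate for $w_N$ follows because $W$ is Lipschitz.
\end{proof}

For value functions we need an estimate that is uniform over bounded sets of controls in $L^2$. We prove one when $F$ is affine in the delayed state. Such an $F$ need not satisfy (i).

\begin{thm}\label{T_affine}
Let $B^{-1}F(m,w)=\Phi_0(m)+K(m)w$, where $\Phi_0$ and $K$ are globally Lipschitz and $\Phi_0(0)=0$. Assume that the matrices $K(m)$ are symmetric and uniformly bounded, and that $K(m)\le(2-\delta)I$ for some $\delta>0$. Then for every $M>0$ there are $C$ and $N_0$ such that
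\[
\|m_N-\bar m\|_{C([0,T])}\le CN^{-1/2}(\log N)^8
\]
whenever $N\ge N_0$ and $\|\phi\|_{H^1}+\|u\|_{L^2}\le M$.
\end{thm}

\begin{proof}
Put
\[
Q(t,m,x)=\big(I-\tfrac12K(m)\big)^{-1}\big(\Phi_0(m)+K(m)x+p(t)\big).
\]
Equation \eqref{limit} reads $\dot{\bar m}=A\bar m+B\bar m(\cdot-\tau)+BQ(t,\bar m,\bar m(\cdot-\tau))$. Both this equation and \eqref{modal} are locally Lipschitz with linear growth. They have unique solutions on $[0,T]$, and
\begin{equation}\label{apriori}
\|\bar m\|_{C([-\tau,T])}\le C\big(\|\phi\|_{H^1}+\|u\|_{L^2}\big).
\end{equation}

Let $T^*$ be the largest $t\le T$ such that $\|\dot m_N\|_{L^2(0,t)}\le R^{1/4}$. Apply Lemma~\ref{L_stab} to
\[
\Phi(t,m,w)=\Phi_0(m)+K\big(m_N(\min(t,T^*))\big)\,w .
\]
The solution of this loop coincides with that of \eqref{loop} up to time $T^*$. We get $\|q\|\le C\ell^3$, and then $\|\dot m_N\|_{L^2(0,T^*)}\le C\ell^4$ by \eqref{upper}. Hence $T^*=T$ for large $N$.

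By \eqref{upper}, $|s^{-1}(G_N-G-\frac12I)|\le C\ell/(R+|\omega|)$. Arguing as for \eqref{mtilde}, we find
\begin{equation}\label{primitive}
\Big|\int_0^tf\Big|+|m_N(t)-\tilde m(t)|\le C\ell^4R^{-1/2},\qquad0\le t\le T .
\end{equation}
Substituting $w_N=\tilde m(\cdot-\tau)+\frac12q+f$ into \eqref{loop} gives, on $(0,T)$,
\[
q=Q\big(t,m_N,\tilde m(\cdot-\tau)\big)+K_1(m_N)f,\qquad K_1=(I-\tfrac12K)^{-1}K .
\]
The map $K_1$ is bounded and Lipschitz. An integration by parts, with \eqref{primitive} and the bound on $\dot m_N$, yields
\[
\Big|\int_0^tK_1(m_N)f\Big|\le C\ell^8R^{-1/2},\qquad 0\le t\le T.
\]
Finally, by \eqref{apriori},
\[
\big|Q(t,m_N,\tilde m(\cdot-\tau))-Q(t,\bar m,\bar m(\cdot-\tau))\big|\le C(1+|p|)\,|m_N-\bar m|+C\,|(\tilde m-\bar m)(\cdot-\tau)| .
\]
Subtract the integrated equations for $\tilde m$ and $\bar m$. Gronwall's lemma and \eqref{primitive} conclude the proof.
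\end{proof}

\begin{cor}\label{C_value}
Under the assumptions of Theorem~\ref{T_affine}, for large $N$ and uniformly for $\phi$ in a bounded subset of $H^1$,
\begin{equation}\label{value}
\sup_{0\le t\le T}|v_N(t,\Pi_N\phi)-\bar v(t,\phi)|\le CN^{-1/2}(\log N)^8 .
\end{equation}
\end{cor}

\begin{proof}
The equations are autonomous, so Theorem~\ref{T_affine} applies with any initial time. It shows that the cost of $u=0$ is bounded uniformly in $t$, $\phi$ and large $N$. Since $\mathcal G\ge0$, all the infima may be restricted to one ball of $L^2$. On that ball the two costs differ by at most the right-hand side of \eqref{value}.
\end{proof}

\subsubsection{Sharpness of the assumptions}

\begin{thm}\label{T_sharp}
Let $u=0$ and $F(m,w)=BKw$, where the real matrix $K$ has an eigenvalue $k\neq0$ with $0<\re(1/k)<\frac12$. For every $t>0$ and every integer $j\ge1$ there is $\phi\in C^j([-\tau,0])$ such that $\limsup_{N\to\infty}|m_N(t)|=\infty$.
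\end{thm}

For $d=1$ this covers every slope $k>2$, so the number $2$ in (iii) cannot be increased. For $d=2$ it covers matrices of norm $O(\eps)$ with eigenvalues $\eps^3\pm i\eps$. Thus no smallness condition on $L$ can replace (ii).

\begin{proof}
By \eqref{estG}, $G_N(Rz)\to h(z)I$ locally uniformly in $\re z>0$. Choose $z_0$ in this half-plane with $h(z_0)=1/k$. Hurwitz's theorem, applied to $\det(I-KG_N(Rz))$, gives numbers $s_N=R(z_0+o(1))$ and unit vectors $\xi_N\in\mathbb C^d$ with $\xi_N=KG_N(s_N)\xi_N$. Set
\[
\phi_N=(s_N-\cA)^{-1}\Pi_N\fC B\xi_N .
\]
Then $e^{s_Nt}\phi_N$ is a complex solution of \eqref{modal}. The second component of the identity defining $\phi_N$ gives
\[
(s_N-A)\phi_N(0)=BG_N(s_N)\xi_N+\kappa_NB\xi_N=\Big(\frac1k+\frac12\Big)B\xi_N+o(1).
\]
Hence $|\phi_N(0)|\ge c/R$.

On the part of $\Sigma_N$ where $\re\lambda\le-2\ell$, we have $e^{\lambda\tau}\Delta(\lambda)=-B+o(1)$. This part contains no eigenvalue, and $G$ is bounded there. Thus
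\[
\phi_N(\theta)=\frac1{2\pi i}\oint\frac{e^{\lambda(\theta+\tau)}G(\lambda)\xi_N}{s_N-\lambda}\dd\lambda,
\]
where the contour bounds $\Sigma_N\cap\{\re\lambda>-2\ell\}$. With \eqref{horizontal}, this gives $\|\phi_N\|_{C^j}\le CR^j$. The linear map $\phi\mapsto m_N(t)$ on $C^j$ therefore has norm at least $cR^{-j-1}e^{cRt}$. The uniform boundedness principle concludes the proof.
\end{proof}

\section{Application to oscillations and their optimal control}\label{S_appl}

In this section $d=1$ and $\mathcal G(m)=\frac12m^2$, so that \eqref{cost} is the cost used in \cite{CKL18}.

\subsection{The Hopf bifurcation of the Wright equation}

For \eqref{Wright} we have $A=0$, $B=-1$ and $\Phi(m,w)=mw$. For $\tau$ near $\pi/2$ the characteristic roots are simple, and $\cH_N$ is spanned by the $N$ leading conjugate pairs of eigenmodes. At $\tau=\pi/2$ the first pair crosses the imaginary axis transversally at $\pm i$, and all other roots are stable \cite{HVL}. Every eigenmode system inherits this crossing.

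Take $u=0$ and $\tau=\pi/2$, and normalize the critical mode as $\varphi(\theta)=e^{i\theta}$. Let $\dot z=iz+c_Nz|z|^2+\cdots$ be the normal form of \eqref{modal}, and let $c_*$ be the corresponding coefficient for the DDE.

\begin{thm}\label{T_Hopf}
For the Wright equation,
\[
\lim_{N\to\infty}\re c_N=\frac{4-\pi}{5(4+\pi^2)}>0,\qquad\text{whereas}\qquad \re c_*=\frac{2(2-3\pi)}{5(4+\pi^2)}<0 .
\]
In particular, the Hopf bifurcation of the eigenmode system is subcritical for all large $N$.
\end{thm}

\begin{proof}
We follow the standard computation \cite[Chap.~5]{Kuz}. Write the center manifold in the normal form coordinate as
\[
y=z\varphi+\bar z\bar\varphi+z^2y_{20}+|z|^2y_{11}+\bar z^2\bar y_{20}+\cdots .
\]
Since $\varphi(-\tau)=-i$, the quadratic part of $y(0)y(-\tau)$ is $-iz^2+i\bar z^2$. The homological equations give $y_{11}=0$ and $y_{20}=-i(2i-\cA)^{-1}\Pi_N\fC B$. The coefficient of $z^2\bar z$ in $y(0)y(-\tau)$ is then
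\[
iy_{20}(0)+y_{20}(-\tau)=P_N(2i)-iG_N(2i).
\]
By \eqref{resolvent}, the component of $\fC B$ along $\varphi$ is $B/\Delta'(i)=-1/(1+i\pi/2)$. Hence
\[
c_N=\frac{iG_N(2i)-P_N(2i)}{1+i\pi/2}.
\]
The same formula with $P$ and $G$ gives the classical coefficient $c_*$. Now $P(2i)=-G(2i)=(1+2i)/5$, so $iG(2i)-P(2i)=(1-3i)/5$. By \eqref{pointwise}, the numerator of $c_N$ tends to $(1-3i)/5+i/2=(2-i)/10$. It remains to take real parts.
\end{proof}

\subsection{Optimal control of the Wright equation}

\begin{thm}\label{T_Wright}
Let $\tau,T,\mu>0$, and let $v$ and $\bar v$ be the value functions of \eqref{Wright} and \eqref{Wlimit}. There is $r>0$ such that \eqref{value} holds for large $N$ and $\|\phi\|_{H^1}\le r$. For each $t\in[0,T)$ with $T-t<\tau$ there is a smooth history $\phi$ such that
\[
\lim_{N\to\infty}v_N(t,\eps\Pi_N\phi)=v(t,\eps\phi)-\frac{\mu^2}6(T-t)^3\eps^3+O(\eps^4)\qquad(\eps\to0).
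\]
\end{thm}

\begin{proof}
Here $\Phi_0=0$ and $K(m)=m$. Replace $K$ by $\max(-1,\min(1,m))$, so that Theorem~\ref{T_affine} applies. By that theorem and \eqref{apriori}, there is $r_1>0$ such that $|\bar m|<1$ and $|m_N|<1$ whenever $N$ is large and $\|\phi\|_{H^1},\|u\|_{L^2}\le r_1$. For such data the modification of $K$ has no effect. If $r$ is small and $N$ is large, the cost of $u=0$ is less than $\mu r_1^2/2$, so controls of norm greater than $r_1$ can be discarded. This proves \eqref{value}.

To compare $v$ and $\bar v$, take the history $\eps\phi$ at time $t$, and use the path $m=\eps n$ as the unknown. Put $\mathsf Dn=\dot n+n(\cdot-\tau)$. The controls that produce this path in \eqref{Wright} and in \eqref{Wlimit} are
\[
u=\eps\mathsf Dn+\eps^2n\,n(\cdot-\tau),\qquad \bar u=u-\tfrac12\eps^2n\,\mathsf Dn .
\]
Controls that cost no more than the zero control have norm $O(\eps)$. For small $\eps$, both infima can thus be taken over $n$ in a fixed large ball of $H^1(t,T)$, with $n(t)=\phi(0)$. On this set each cost has the form $\eps^2J_2(n)+\eps^3J_3(n)+O(\eps^4)$, with $J_3$ Lipschitz. The quadratic part
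\[
J_2(n)=\frac12\int_t^T\big[n^2+\mu(\mathsf Dn)^2\big]\dd s
\]
is common to both costs and is strongly convex in $H^1$. If $n^*$ is its minimizer, each infimum therefore equals $\eps^2J_2(n^*)+\eps^3J_3(n^*)+O(\eps^4)$. Subtracting,
\[
\bar v(t,\eps\phi)-v(t,\eps\phi)=-\frac\mu2\,\eps^3\int_t^Tn^*(\mathsf Dn^*)^2\dd s+O(\eps^4).
\]
As $T-t<\tau$, we can choose a smooth $\phi$ with $\phi(0)=\mu$ and $\phi(s-t-\tau)=s-T$ for $s\in[t,T]$. For $n\equiv\mu$ we have $\mathsf Dn=s-T$. The first variation of $J_2$ there is $\mu\int_t^T[\xi+(s-T)\dot\xi\,]\dd s$, which vanishes when $\xi(t)=0$. So $n^*\equiv\mu$, and the formula follows.
\end{proof}

\subsection{A quadratic delayed feedback}

When $F$ is not affine in the delayed state, the error can affect the leading order of the value function. A control of vanishing cost at the cutoff frequency produces an oscillation of $w_N$ that does not vanish, and $F$ turns it into a mean forcing. We show this for
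\begin{equation}\label{quadratic}
\dot m(t)=am(t)+b\,m(t-\tau)+b\,m(t-\tau)^2+u(t),\qquad b\neq0 .
\end{equation}
After a rescaling of $m$, the cloud--rain equation studied in \cite{CL26} has this form.

\begin{thm}\label{T_collapse}
Let $0\ne\alpha\in C_c^\infty(0,\min(T,\tau))$ be real and $\phi_\eps(\theta)=-\frac\eps2\alpha(\theta+\tau)^2$. For Eq.~\eqref{quadratic} there are $c,C>0$ such that, for all small $\eps>0$,
\[
v(0,\phi_\eps)\ge c\eps^2,\qquad \limsup_{N\to\infty}v_N(0,\Pi_N\phi_\eps)\le C\eps^3 .
\]
\end{thm}

\begin{proof}
On $(0,\min(T,\tau))$ the DDE reads $\dot m-am-u=-\frac12b\eps\alpha^2+O(\eps^2)$. Integrating against $\alpha^2$ gives $\|m\|_{L^2}+\|u\|_{L^2}\ge c\eps$. This is the first assertion.

For the second, we prescribe $q$ and deduce the control. For $t<0$ let $q=p$ be given by \eqref{def_p}. This is $\eps$ times a fixed smooth function of compact support in $(-\tau,0)$. For $t>0$ let
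\[
q=\frac\eps2\alpha^2+\frac\eps2\alpha^2\cos2Rt-\frac{2\pi\sqrt\eps}{\log R}\,\alpha\sin Rt .
\]
Then $m_N=P_Nq$ and $w_N=G_Nq$ solve \eqref{loop} on $[0,T]$ for the control $u=b(q-w_N^2)$.

Below, $o(1)$ refers to $N\to\infty$ with $\eps$ fixed, uniformly on $[0,T]$. The term $\frac\eps2\alpha^2$ cancels the history in \eqref{linear}. The two oscillating terms contribute $o(1)$ to $Pq$, by the Riemann--Lebesgue lemma. So $m_N=o(1)$ by \eqref{mtilde}.

On the line $\re s=\gamma_0+1$, formulas \eqref{estG} and \eqref{Imh} give
\[
|G_N(s)|+|G_N(s+2iR)|\le C(1+|\omega|),\qquad \frac{G_N(s+iR)}{\log R}\to-\frac i{2\pi}.
\]
The last convergence is pointwise and bounded. All amplitudes in $q$ are smooth with compact support, so Fourier inversion and dominated convergence yield
\[
w_N=\sqrt\eps\,\alpha\cos Rt+O(\eps)+o(1),
\]
with $O(\eps)$ uniform in $N$. Hence $q-w_N^2=O(\eps^{3/2})+o(1)$, and the cost of $u$ is at most $C\eps^3+o(1)$.
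\end{proof}

\section{Convergent reduced HJB problems from filtered eigenmodes}\label{S_HJB}

We now drop assumptions (i)--(iii) and let the control enter nonlinearly:
\begin{equation}\label{DDE2}
\dot m(t)=Am(t)+Bm(t-\tau)+F\big(m(t),m(t-\tau),u(t)\big),\qquad u(t)\in U .
\end{equation}
The cost is $\int_t^T[\mathcal G(m)+\mathcal E(u)]\dd s$, and $v$ denotes its infimum over measurable controls. We keep $\det B\ne0$ and assume the following.
\begin{itemize}
\item[(a)] The set $U$ is compact, and $F$, $\mathcal G$, $\mathcal E$ are continuous. The maps $F$ and $\mathcal G$ are locally Lipschitz in the state variables, uniformly in $u\in U$.
\item[(b)] The history $\phi$ is Lipschitz. For all measurable $u\colon[0,T]\to U$, the solutions starting from $\phi$ exist on $[0,T]$ and admit a common bound.
\end{itemize}
For \eqref{Wright} and \eqref{quadratic}, the bound in (b) follows from the method of steps.

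The remedy is to evaluate the delayed state as an average over a short window inside the history interval. Let $n=\lceil2\log R\rceil$, and let $b_N$ be the $n$-fold convolution of the uniform probability density on $[0,6/R]$. For large $N$, define
\[
\Lambda_Ny=\int_0^{6n/R}b_N(r)\,y(r-\tau)\dd r,\qquad \chi_N(\lambda)=\Big(\frac{e^{6\lambda/R}-1}{6\lambda/R}\Big)^n .
\]
On the mode $e^{\lambda\theta}$, the functional $\Lambda_N$ returns $\chi_N(\lambda)e^{-\lambda\tau}$ instead of $e^{-\lambda\tau}$. The weights $\chi_N$ are one-sided powers of the Lanczos factors used against the Gibbs phenomenon \cite{GS}. The \emph{filtered system} in $\cH_N$ is
\begin{equation}\label{filtered}
\boxed{\dot y=\cA y+\Pi_N\fC\,F\big(m_N,\Lambda_Ny,u\big),\qquad m_N(t)=y(t)(0).}
\end{equation}
Let $V_N$ be its value function on $[0,T]\times\cH_N$. This is the function that one computes from the reduced HJB equation.

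Since $V_N$ need not be differentiable, we use feedback in sampled form. Take any partition $0=t_0<\dots<t_J=T$. At time $t_j$, observe $\Pi_Nm_{t_j}$, where $m$ is the solution of the DDE. Choose a control $u^j$ on $[t_j,T]$ that attains $V_N(t_j,\Pi_Nm_{t_j})$ up to $(t_{j+1}-t_j)/N$. Apply it to the DDE on $[t_j,t_{j+1})$.

\begin{thm}\label{T_filter}
Assume {\rm(a)} and {\rm(b)}. There are $C$ and $N_0$ such that for $N\ge N_0$:
\begin{enumerate}
\item For every admissible control, the solution of \eqref{filtered} starting from $\Pi_N\phi$ satisfies $\|m_N-m\|_{C([0,T])}\le CN^{-1}\log N$.
\item $|V_N(t,\Pi_Nm_t)-v(t,m_t)|\le CN^{-1}\log N$ for all $t\in[0,T]$ and every admissible trajectory $m$ starting from $\phi$.
\item The cost of the sampled feedback, applied to \eqref{DDE2}, is at most $v(0,\phi)+CN^{-1}\log N$.
\end{enumerate}
The constants do not depend on the partition.
\end{thm}

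\begin{proof}
\emph{Step 1: kernels.} Let $X$, $X_N$ and $Y$ be the convolution kernels of $P$, $P_N$ and $\chi_NG$, and let $Y_N(t)=\Lambda_Ne^{t\cA}\Pi_N\fC B$. Laplace inversion and the contours of \eqref{contour} give, for $t>0$,
\[
X_N(t)-X(t)=\frac1{2\pi i}\Big(\int_{\Gamma_h}-\int_{\Gamma_v}\Big)e^{\lambda t}P(\lambda)\dd\lambda,
\]
with a principal value on $\Gamma_v$. The same formula holds for $Y_N-Y$ with $\chi_NG$ in place of $P$.

Let $0<t\le T+2\tau$. On $\Gamma_v$ we have $P=B/(i\xi)+O(\xi^{-2})$, and $|\int_R^\infty\xi^{-1}\sin\xi t\dd\xi|\le C/(1+Rt)$. With \eqref{horizontal}, this gives
\[
|X_N(t)-X(t)|\le\frac{C\ell}R+\frac C{1+Rt}.
\]
On $\Gamma_h\cup\Gamma_v$ the function $G$ is bounded, $\re\lambda\le\gamma_0$ and $|\lambda|\ge R$. Since $2e<6$, for large $N$ we have there
\[
|\chi_N(\lambda)|\le\Big(\frac R{e|\lambda|}\Big)^n\le|\lambda|^{-2}.
\]
Hence $|Y_N(t)-Y(t)|\le C/R$. So $X_N$ and $Y_N$ are bounded on $[0,T+2\tau]$ uniformly in $N$, and they differ from $X$ and $Y$ by $O(\ell/R)$ in $L^1$.

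\emph{Step 2: consistency.} By \eqref{def_p}, any Lipschitz history $\psi$ is the state at time $0$ produced by an input bounded by $C\|\psi\|_{W^{1,\infty}}$. Also $|\Lambda_N\psi-\psi(-\tau)|\le6nR^{-1}\|\psi'\|_\infty$. Step 1 therefore gives
\begin{equation}\label{consistency}
|(\Pi_N\psi)(0)-\psi(0)|+|\Lambda_N\Pi_N\psi-\psi(-\tau)|\le C\ell R^{-1}\|\psi\|_{W^{1,\infty}} .
\end{equation}
Modify $F$ and $\mathcal G$ at distance greater than $1$ from a ball containing all the values $(m(t),m(t-\tau))$ in (b), so that they become globally Lipschitz. The admissible trajectories are uniformly Lipschitz. For each of them, \eqref{consistency} shows that $z(t)=\Pi_Nm_t$ satisfies
\begin{equation}\label{perturbed}
\dot z=\cA z+\Pi_N\fC\big[F(z(t)(0),\Lambda_Nz,u)+g\big],\qquad |g(t)|+|z(t)(0)-m(t)|\le C\ell/R .
\end{equation}

\emph{Step 3: stability.} Consider a solution of \eqref{filtered} and a solution with an extra forcing $\Pi_N\fC g$, with the same control and the same state at some initial time. Since $X_N$ and $Y_N$ are uniformly bounded, variation of constants and Gronwall's lemma show that their outputs $(y(t)(0),\Lambda_Ny(t))$ differ by at most $C\|g\|_{L^1}$ up to time $T$.

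Apply this to \eqref{perturbed}. The filtered solution starting from $(t,\Pi_Nm_t)$ has, for every control, outputs within $C\ell/R$ of those of the DDE. In particular the modification of $F$ and $\mathcal G$ is not seen for large $N$. This proves (1) and (2).

\emph{Step 4: the closed loop.} Let $m$ be the closed-loop trajectory and $z(t)=\Pi_Nm_t$. Follow $z$ on $[t_j,t_{j+1}]$, and continue it by \eqref{filtered} with the control $u^j$. The resulting curve solves the filtered system on $[t_j,T]$ with control $u^j$ and an extra forcing of $L^1$ norm at most $C\ell R^{-1}(t_{j+1}-t_j)$. By Step 3, \eqref{perturbed} and the choice of $u^j$,
\[
\int_{t_j}^{t_{j+1}}[\mathcal G(m)+\mathcal E(u^j)]\dd s+V_N(t_{j+1},z(t_{j+1}))\le V_N(t_j,z(t_j))+\frac{C\ell}R\,(t_{j+1}-t_j).
\]
Sum over $j$, and use $V_N(T,\cdot)=0$ and (2). This proves (3).
\end{proof}

\section{Concluding remarks}\label{S_concl}

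Parameterizations of the neglected modes are proposed in \cite{CKL18,CL15} as a way to lower the dimension of reduced control problems. For eigenmodes of a DDE with a delayed nonlinearity, some correction is in general needed even for consistency. Indeed, let $m=Pq$ with $e^{-\gamma t}q\in H^\sigma(\R)$ for some $\sigma>0$. By \eqref{upper}, the value of $(I-\Pi_N)m_t$ at $\theta=-\tau$ tends to $-q(t)/2$ in $L^2(0,T)$. So the residual in $L^2(0,T;D(\cA))$, the norm used in the error estimates of \cite{CKL18}, does not tend to zero for these projectors unless $q$ vanishes on $(0,T)$. Reductions that solve the homological equations on the whole history space, such as \cite{CL26}, involve no such truncation. Correction terms created by an approximation scheme are also known for rough stochastic equations \cite{HM}. Here one appears for deterministic equations with smooth data.

Several cases are not covered. We have not treated several delays, distributed delays or a singular matrix $B$. We have not identified the limit when (iii) fails on part of the state space. For nonlinearities that are not affine in the delayed state, Theorem~\ref{T_collapse} shows that the unfiltered value functions can be far too small, but it does not determine their limit.

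\begin{thebibliography}{CGLW16}

\bibitem[ASJ07]{ASJ} A. Amann, E. Sch\"oll, and W. Just, \emph{Some basic remarks on eigenmode expansions of time-delay dynamics}, Physica A \textbf{373} (2007), 191--202.

\bibitem[BC63]{BC} R. Bellman and K. L. Cooke, \emph{Differential-Difference Equations}, Academic Press, 1963.

\bibitem[BM75]{BM} H. T. Banks and A. Manitius, \emph{Projection series for retarded functional differential equations with applications to optimal control problems}, J. Differential Equations \textbf{18} (1975), 296--332.

\bibitem[CGLW16]{CGLW} M. D. Chekroun, M. Ghil, H. Liu, and S. Wang, \emph{Low-dimensional Galerkin approximations of nonlinear delay differential equations}, Discrete Contin. Dyn. Syst. \textbf{36} (2016), 4133--4177.

\bibitem[CKL17a]{CKL18} M. D. Chekroun, A. Kr\"oner, and H. Liu, \emph{Galerkin approximations for the optimal control of nonlinear delay differential equations}, arXiv:1706.02360.

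\bibitem[CKL17b]{CKL17} M. D. Chekroun, A. Kr\"oner, and H. Liu, \emph{Galerkin approximations of nonlinear optimal control problems in Hilbert spaces}, Electron. J. Differential Equations (2017), No.~189.

\bibitem[CL15]{CL15} M. D. Chekroun and H. Liu, \emph{Finite-horizon parameterizing manifolds, and applications to suboptimal control of nonlinear parabolic PDEs}, Acta Appl. Math. \textbf{135} (2015), 81--144.

\bibitem[CL26]{CL26} M. D. Chekroun and H. Liu, \emph{When memory matters in mode reduction: data-free prediction of isochrons and noise-driven chaos in delay equations}, arXiv:2612.43658.

\bibitem[CMP77]{CMP} S.-N. Chow and J. Mallet-Paret, \emph{Integral averaging and bifurcation}, J. Differential Equations \textbf{26} (1977), 112--159.

\bibitem[CZ95]{CZ} R. F. Curtain and H. Zwart, \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}, Springer, 1995.

\bibitem[dW+21]{dW} B. A. J. de Wolff, F. Scarabel, S. M. Verduyn Lunel, and O. Diekmann, \emph{Pseudospectral approximation of Hopf bifurcation for delay differential equations}, SIAM J. Appl. Dyn. Syst. \textbf{20} (2021), 333--370.

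\bibitem[GS97]{GS} D. Gottlieb and C.-W. Shu, \emph{On the Gibbs phenomenon and its resolution}, SIAM Rev. \textbf{39} (1997), 644--668.

\bibitem[HM12]{HM} M. Hairer and J. Maas, \emph{A spatial version of the It\^o--Stratonovich correction}, Ann. Probab. \textbf{40} (2012), 1675--1714.

\bibitem[HVL93]{HVL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.

\bibitem[Kuz04]{Kuz} Yu. A. Kuznetsov, \emph{Elements of Applied Bifurcation Theory}, 3rd ed., Springer, 2004.

\bibitem[LP08]{LP} A. Lanzon and I. R. Petersen, \emph{Stability robustness of a feedback interconnection of systems with negative imaginary frequency response}, IEEE Trans. Automat. Control \textbf{53} (2008), 1042--1046.

\bibitem[MR97]{MR} A. Megretski and A. Rantzer, \emph{System analysis via integral quadratic constraints}, IEEE Trans. Automat. Control \textbf{42} (1997), 819--830.

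\bibitem[Pop73]{Popov} V. M. Popov, \emph{Hyperstability of Control Systems}, Springer, 1973.

\bibitem[VL89]{VL} S. M. Verduyn Lunel, \emph{Exponential Type Calculus for Linear Delay Equations}, CWI Tract 57, Amsterdam, 1989.

\bibitem[W+94]{Wischert} W. Wischert, A. Wunderlin, A. Pelster, M. Olivier, and J. Groslambert, \emph{Delay-induced instabilities in nonlinear feedback systems}, Phys. Rev. E \textbf{49} (1994), 203--219.

\bibitem[ZCPG88]{ZCPG} H. J. Zwart, R. F. Curtain, J. R. Partington, and K. Glover, \emph{Partial fraction expansions for delay systems}, Systems Control Lett. \textbf{10} (1988), 235--243.

\end{thebibliography}

\end{document}
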